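# The Price of Unique Level Rankings for Monotone and Convex Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translations of answer set programs often certify stability with level rankings. Tight ordered completion does this without decomposing aggregates, and it makes the ranks unique by evaluating every recursive aggregate once more. We ask how much of this repetition is necessary. We consider programs with $n$ atoms, each defined by one aggregate, and translations that may inspect the dependency graph but treat aggregates as black boxes. For monotone aggregates, $n$ aggregate copies capture the stable models, whereas a one-to-one correspondence takes exactly $2n-c$ copies, where $c$ is the number of strongly connected components. If copies have guards and only those active in a model are charged, the worst-case optimum is exactly $2n-\lfloor\log_2(n+1)\rfloor$. For convex aggregates it is $3n-\lfloor\log_2(n+1)\rfloor$, against $2n$ without uniqueness. The lower bounds hold already for weight constraints and for translations of any size, and polynomial-size translations attain them. We also quantify the duplicate models caused by further savings, and show that exact counting needs no extra copies if negative weights are allowed.

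## 1 Introduction

An answer set program can be solved by compiling it into a constraint language and calling a solver for that language. The main difficulty is to exclude atoms that support each other only in a circle. *Level rankings* [8, 14] do so by recording when each atom is derived. *Weak* ranking constraints require every true atom to follow from atoms of lower rank. *Strong* ones also forbid an atom to be ranked later than necessary. Each stable model then corresponds to exactly one model of the translation, as desired in counting and probabilistic inference [5].

Weak constraints were extended to aggregates by Liu et al. [12] and Asuncion et al. [1]. Janhunen's *tight ordered completion* (TOC) [9] extends the strong ones as well. It keeps each aggregate intact and changes only its arguments. The aggregate must hold on the atoms ranked below the head, and it must fail on those ranked at least two levels below. A third copy detects external support. The solver asp-fzn [3] adopts these three copies for recursive weight rules, and its authors report better benchmark scores when uniqueness is given up.

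It is not evident that uniqueness requires further copies. A translation could break ties between rankings by aggregate-free constraints, or it could abandon ranks altogether. The conditional lower bound of Lifschitz and Razborov [11] does not address this, as it concerns translations without new atoms. We know of no earlier lower bound on the use of aggregates.

In this work, we determine the cost for programs with one rule per atom and translations that do not look inside aggregates. We count both the *copies* of aggregates in a translation and its *load*, the largest number of copies active in one model. Put $\lambda(x)=\lfloor\log_2(x+1)\rfloor$. For $n$ atoms and the worst dependency graph, the exact optima are as follows.

| | Monotone | Convex |
|---|---|---|
| Many-to-one, copies or load | $n$ | $2n$ |
| One-to-one, copies | $2n-1$ | $3n-1$ |
| One-to-one, load | $2n-\lambda(n)$ | $3n-\lambda(n)$ |

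Thus the additional evaluation in TOC can be avoided for logarithmically many atoms, and in general for no more. The conclusion is robust: saving $\varepsilon n$ evaluations, for fixed $0<\varepsilon\le1$, forces $2^{(\varepsilon+o(1))n\log_2 n}$ duplicates of some stable model in the worst case.

Several ideas come from other areas. The load of a one-to-one translation is a form of unambiguous certificate complexity [7]. Our upper bound repeatedly applies the interval partitions of Biró et al. [2]. Our lower bounds look for certificates that one program satisfies simultaneously, as in non-clashing teaching [10], where tournament arguments also occur [15]. The exact lower bound comes from a coloring argument.

The article is organized as follows. Section 2 recalls programs and rankings, and Section 3 defines the translations under study. Monotone aggregates are treated in Section 4 and convex ones in Section 5. Section 6 relaxes uniqueness, and Section 7 concludes.

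## 2 Preliminaries

A *skeleton* consists of a set $V$ of $n\ge1$ atoms and an argument set $B_a\subseteq V$ for each $a\in V$. Its *dependency graph* has an edge from $a$ to every $b\in B_a$, and SCC stands for a strongly connected component of this graph. The *complete* skeleton $K_n$ has $B_a=V$ for all $a$. A *program* $P$ over a skeleton has one rule

$$a\leftarrow f_a(B_a)$$

for each atom, where the *aggregate* $f_a$ maps subsets of $B_a$ to $\{0,1\}$. For $X\subseteq V$, we write $f_a(X)$ for $f_a(X\cap B_a)$.

An aggregate $f$ is *monotone* if $f(X)\le f(Y)$ whenever $X\subseteq Y$. It is *convex* if $X\subseteq Y\subseteq Z$ and $f(X)=f(Z)=1$ imply $f(Y)=1$. Its *upward closure* $f^*$ holds on $Y$ iff $f$ holds on a subset of $Y$. A *weight constraint* holds on $X$ iff $l\le\sum_{b\in X}w_b\le u$, where the weights are non-negative integers. It is convex, and it is monotone when it is *one-sided*, i.e., $u=\infty$. The constants $\top,\bot$ and the conjunction or disjunction of any subset of the arguments are one-sided weight constraints. Programs are called monotone, convex, or weight programs according to their aggregates.

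Stable models [6] extend to convex programs as follows [9, 13]. A set $M\subseteq V$ is a *model* of $P$ if $f_a(M)=1$ implies $a\in M$. The *reduct* $P^M$ contains $a\leftarrow f_a^*(B_a)$ for each $a$ with $f_a(M)=1$. A model $M$ is *stable* if it is the least model of $P^M$. A set $M$ is *supported* if $M=\{a\mid f_a(M)=1\}$. Every stable model is supported.

For fixed $P$ and $M$, and for $D\subseteq M$, let

$$F(D)=\{a\in M\setminus D\mid f_a(D)=1\}.$$

A *ranking* of $M$ assigns $x_a\in\{1,\dots,n\}$ to each $a\in M$, and we put $M_t=\{a\in M\mid x_a\le t\}$. The ranking is *weak* if $f_a(M_{x_a-1})=1$ for all $a\in M$. It is *strong* if, in addition, $f_a(M_{x_a-2})=0$ whenever $x_a>1$. The following facts are essentially known [1, 9, 13, 14].

**Proposition 1.** *Let $M$ be a supported model of a convex program. Each $f_a$ with $a\in M$ is monotone on the subsets of $M$, and the following are equivalent:*

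1. *$M$ is stable.*
2. *$F(D)\neq\emptyset$ for every $D\subsetneq M$.*
3. *$M$ has a weak ranking.*
4. *$M$ has exactly one strong ranking.*

*Proof.* Monotonicity follows from convexity and $f_a(M)=1$. Hence $f_a$ and $f_a^*$ agree on subsets of $M$. The heads of $P^M$ are exactly the atoms of $M$, so $M$ is a model of $P^M$, and item 2 says that no proper subset is. Thus 1 and 2 are equivalent.

Given a weak ranking, an atom of least rank in $M\setminus D$ belongs to $F(D)$. So 3 implies 2, and clearly 4 implies 3.

By monotonicity, a ranking is strong iff $M_t=\{a\in M\mid f_a(M_{t-1})=1\}$ for all $t\ge1$. Starting from $M_0=\emptyset$, this recurrence defines a single increasing chain. Under item 2, the chain grows strictly until it reaches $M$. So 2 implies 4. ∎

## 3 Structure-Preserving Translations

We first restate the ranking constraints of [9] in a form that is convenient for counting. For $a\in V$ and $b\in B_a$, ranks and dependencies are described in difference logic by

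$$1\le x_a\le n+1,\qquad a\leftrightarrow(x_a\le n),\tag{1}$$

$$\mathrm{dep}(a,b)\leftrightarrow b\land(x_a>x_b),\qquad \mathrm{gap}(a,b)\leftrightarrow b\land(x_a>x_b+1).\tag{2}$$

Aggregates occur in three formulas:

$$a\leftrightarrow f_a(\mathrm{dep}(a,b):b\in B_a),\tag{3}$$

$$a\land(x_a>1)\rightarrow\neg f_a(\mathrm{gap}(a,b):b\in B_a),\tag{4}$$

$$a\rightarrow f_a(b:b\in B_a).\tag{5}$$

If $a$ is false, then $\mathrm{dep}(a,b)$ is equivalent to $b$. Hence (3) and (5) say that the true atoms form a supported model with a weak ranking, and (4) makes the ranking strong. For monotone aggregates, (5) follows from (3) and is omitted. For convex ones it is needed.

**Example 1.** Consider $a\leftarrow f(b)$ and $b\leftarrow a$, where the convex aggregate $f$ holds iff $b$ is false. There is no supported model. Yet $\{a,b\}$ with $x_a=1$ and $x_b=2$ satisfies (1)–(4). It also satisfies the formulas for abstract convex aggregates as printed in [9, Section 5.1], so these must be accompanied by a check such as (5). ■

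The next definition keeps only one feature of these formulas: aggregates are inserted unchanged into a fixed frame.

**Definition 1.** A *(structure-preserving) translation* $T$ for a skeleton consists of an aggregate-free formula $\Phi$ and finitely many *copies*

$$\varphi\rightarrow\bigl(\psi\leftrightarrow g_a(\chi_b:b\in B_a)\bigr).\tag{6}$$

Here $g_a$ is the symbol $f_a$ or $f_a^*$, and $\varphi,\psi,\chi_b$ are aggregate-free formulas. Besides $V$, the formulas may use any finite set of hidden atoms and integer variables. The theory $T(P)$ results from interpreting the symbols by the aggregates of $P$.

The value of one copy may be an argument of another, so nesting is covered. Both TOC and the unrolled iteration of the immediate consequence operator can be written in this form. Normalization cannot, because it depends on the internal structure of aggregates.

Let $\omega$ be an interpretation satisfying $\Phi$. A copy (6) is *active* in $\omega$ if $\omega\models\varphi$. It then poses a *test of $a$* on the set $X=\{b\in B_a\mid\omega\models\chi_b\}$. If $\omega\models\psi$, the test is *positive* and demands $g_a(X)=1$. Otherwise it is *negative* and demands $g_a(X)=0$. The tests depend on $\omega$ alone, and $\omega\models T(P)$ iff $P$ passes all of them. The *projection* of $\omega$ is its set of true atoms in $V$. We call $\omega$ *full* if its projection is $V$.

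**Definition 2.** Let $\mathcal C$ be a class of programs over a skeleton. A translation $T$ is *faithful* for $\mathcal C$ if, for all $P\in\mathcal C$, the projections of the models of $T(P)$ are exactly the stable models of $P$. Taking suprema over $P\in\mathcal C$:

- the *multiplicity* of $T$ is the largest number of models of $T(P)$ with a common projection;
- the *load* of $T$ is the largest number of copies active in a model of $T(P)$.

A faithful translation of multiplicity $1$ is *one-to-one*.

In the *monotone case*, $\mathcal C$ is any class of monotone programs that includes all one-sided weight programs over the skeleton. In the *convex case*, it is any class of convex programs that includes all weight programs. Our constructions work for the largest such classes and our lower bounds for the smallest. The lower bounds start from two observations.

**Proposition 2.** *Let $T$ be faithful, in either case, and let $P,Q$ be one-sided weight programs.*

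*(a) Every full model of $T(P)$ has a positive test of every atom.*

*(b) A common model of $T(P)$ and $T(Q)$ is a model of $T(R)$ whenever $R$ takes each rule from $P$ or $Q$.*

*Proof.* (a) If $a$ has no positive test, replace $f_a$ by $\bot$. All tests are still passed, but $V$ is not stable. (b) Each test concerns a single aggregate. ∎

## 4 Uniqueness for Monotone Aggregates

This section deals with the monotone case. Formulas (1)–(3) are faithful and have $n$ copies. Proposition 2(a), applied to the program whose bodies are all $\top$, shows that neither the copies nor the load can be reduced. Adding (4) gives a one-to-one translation with $2n$ copies. We first examine when an atom can be exempted from (4).

### 4.1 Schedules

The usual fixpoint iteration examines every underived atom in every round. We instead keep some atoms in a *reserve*, which is consulted only when no other atom is derivable. An atom that succeeds at its first examination will need no negative test.

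A *policy* specifies a set $L\subseteq V$. After any sequence of steps that leaves the reserve $C$, it also *offers* some pairs $(Y,N)$ of disjoint subsets of $C$ with $Y\ne\emptyset$.

**Definition 3.** A *schedule* for $M$ starts from $D_0=\emptyset$ and $C_0=L\cap M$. Write $E_t=M\setminus(D_t\cup C_t)$. Step $t$ is a pair $(Y_t,N_t)$ of one of two kinds:

- *ordinary:* $\emptyset\ne Y_t\subseteq E_{t-1}$ and $N_t=E_{t-1}\setminus Y_t$;
- *special:* $Y_t=Y$ and $N_t=N\cup E_{t-1}$ for an offered pair $(Y,N)$.

The step yields $D_t=D_{t-1}\cup Y_t$ and $C_t=C_{t-1}\setminus(Y_t\cup N_t)$. The schedule is *complete* if it ends with $D_t=M$. An atom is *exempt* if it belongs to $Y_t$ for a special step $t$.

Note that $E_t=N_t$ for $t\ge1$. A pair $(Y,N)$ *matches* a set $A$ if $Y\subseteq A$ and $N\cap A=\emptyset$. A schedule *fits* $P$ if each step $t$ matches $F(D_{t-1})$.

A policy determines a translation. Let $\Phi$ have exactly one satisfying interpretation for each set $M$ and complete schedule for $M$. This interpretation satisfies (1) and (2), has $x_a=t$ for $a\in Y_t$, and makes a new atom $\mathrm{ex}(a)$ true iff $a$ is exempt. The copies are (3) and

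$$a\land\neg\mathrm{ex}(a)\land(x_a>1)\rightarrow\neg f_a(\mathrm{gap}(a,b):b\in B_a).\tag{7}$$

For all policies below, offered pairs can be recognized in polynomial time. Then $\Phi$ can be built in polynomial size. Encode the at most $n$ steps by $2n^2$ bits, padded with zeros, and check them by a circuit whose gates are defined by equivalences.

**Proposition 3.** *For a monotone program $P$, the interpretation given by $M$ and a complete schedule satisfies (3) and (7) iff $M$ is stable and the schedule fits $P$. The same holds for convex $P$ if (5) is added.*

*Proof.* For $a\in M$, formula (3) tests $D_{x_a-1}$ and formula (7) tests $D_{x_a-2}$.

Suppose that $M$ is stable and the schedule fits. Supportedness gives (5), and (3) for false atoms. Fitting gives (3) for true atoms. A non-exempt atom $a$ with $x_a=t>1$ lies in $E_{t-1}=N_{t-1}$. Hence $f_a(D_{t-2})=0$, as (7) requires.

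Conversely, suppose that the formulas hold. Then $M$ is supported and has a weak ranking, so it is stable. By (3), $Y_t\subseteq F(D_{t-1})$. An atom $a\in N_t$ lies outside $D_t\cup C_t$, so $x_a>t$ and $a$ is not exempt. By (7), $f_a(D_{x_a-2})=0$. Since $D_{t-1}\subseteq D_{x_a-2}$, Proposition 1 gives $f_a(D_{t-1})=0$. Thus the schedule fits. ∎

It remains to count fitting schedules. Let $M$ be stable, and let a fitting schedule end with sets $D\ne M$, $C$, and $E$. Then $F(D)\neq\emptyset$, and Definition 3 gives the following alternative.

> (∗) If $F(D)$ meets $E$, exactly one next step fits, and it is ordinary. Otherwise $F(D)\subseteq C$, and the fitting steps correspond to the offered pairs that match $F(D)$.

### 4.2 The Number of Copies

One atom in each SCC can be exempted permanently, but a second one cannot.

**Theorem 1.** *In the monotone case, for every skeleton with $n$ atoms and $c$ SCCs, the least number of copies in a one-to-one translation is $2n-c$. It is attained in polynomial size.*

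*Proof.* Order the SCCs so that each $B_a$ lies within the component of $a$ and earlier components. Let $L$ contain one atom from each SCC. Offer only $(\{r\},\emptyset)$, where $r$ is the earliest atom in the reserve. True atoms of $L$ are then always exempt, so (7) can be omitted for $L$. This leaves $2n-c$ copies.

By (∗), at most one step fits at any time. We must show that one does when $M$ is stable, $D\ne M$, and $F(D)\subseteq C$. Let $S$ be the first SCC that meets $M\setminus D$, and put $D'=D\cup(M\setminus S)$. Proposition 1 gives an atom $a\in F(D')$. This atom lies in $S$, and $D'$ agrees with $D$ on $B_a$. Hence $a\in F(D)\subseteq C$. By the choice of $S$, it is the earliest atom in the reserve, so the offered pair matches. Proposition 3 now shows that the translation is one-to-one.

For the lower bound, let $T$ be one-to-one. Every aggregate has at least one copy. Fix an SCC $S$ with $|S|\ge2$. For $U\subseteq S$, let $Q_U$ give each $a\in S\setminus U$ the disjunction of $B_a\cap S$ as its body, and give all other atoms the body $\top$. By strong connectivity, $V$ is stable for $Q_U$ iff $U\ne\emptyset$. For $a\in S$, let $\omega_a$ be the full model of $T(Q_{\{a\}})$.

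Take distinct $a,b\in S$. Then $\omega_a\ne\omega_b$, since otherwise Proposition 2(b) gives a full model of $T(Q_\emptyset)$. The program $Q_{\{a,b\}}$ arises from $Q_{\{a\}}$ by raising $f_b$ to $\top$. So $\omega_a$ is a model of $T(Q_{\{a,b\}})$ unless it has a negative test of $b$, and symmetrically for $\omega_b$. As $T$ is one-to-one,

$$\omega_a\text{ has a negative test of }b,\quad\text{or}\quad\omega_b\text{ has a negative test of }a.\tag{8}$$

Both models also test every atom positively, so $f_a$ or $f_b$ has two copies. Thus every SCC $S$ accounts for at least $2|S|-1$ copies. ∎

### 4.3 Exempting More Atoms

The load can be lower than Theorem 1 suggests, because different models may exempt different atoms.

**Example 2.** Every nonempty subset of $\{a,b,c\}$ is matched by exactly one of

$$(\{a\},\{b\}),\qquad(\{b\},\{c\}),\qquad(\{c\},\{a\}),\qquad(\{a,b,c\},\emptyset).$$

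Let $M=L=\{a,b,c\}$ and offer these pairs first. The last pair exempts all three atoms. Each of the others exempts one atom and leaves another, say $r$, in the reserve. Offering $(\{r\},\emptyset)$ thereafter exempts $r$ as well. At most four copies are active, whereas (3) and (4) may activate five. ■

In general, one special step need reject at most half of the reserve. This is a theorem of Biró et al. We include a proof because we need an efficiently computable partition.

**Proposition 4** ([2]). *For every finite set $C\ne\emptyset$, there is a family $\Gamma(C)$ of pairs $(Y,N)$ of disjoint subsets of $C$, with $Y\ne\emptyset$ and $|N|\le|C|/2$, such that every nonempty $A\subseteq C$ is matched by exactly one pair. Membership in $\Gamma(C)$ is decidable in polynomial time.*

*Proof.* Let $q$ be the odd number among $|C|$ and $|C|+1$, and embed $C$ in $\mathbb Z_q$. For nonempty $A\subseteq\mathbb Z_q$, let $d_A(i)$ be the least $d\ge1$ with $i-d\in A$. Define

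$$O_A=\{i\mid d_A(i)\text{ is odd}\},\qquad Y_A=O_A\cap A,\qquad N_A=O_A\setminus A.$$

Since $\sum_{i\in A}d_A(i)=q$ is odd, $Y_A\neq\emptyset$. If $i\in N_A$, then $d_A(i+1)=d_A(i)+1$ is even. Thus $N_A$ is disjoint from its shift, and $|N_A|\le(q-1)/2\le|C|/2$.

Let $i\notin O_A$. Then $A\ne\{i\}$, because $d_{\{i\}}(i)=q$. Adding or removing $i$ leaves $d_A(i)$ unchanged, and it changes any other distance by $0$ or by the even number $d_A(i)$. So $O_A$ is preserved. Every set $A'$ matched by $(Y_A,N_A)$ is reached from $A$ by such changes, and therefore $(Y_{A'},N_{A'})=(Y_A,N_A)$.

Hence $\Gamma(C)=\{(Y_A,N_A\cap C)\mid\emptyset\ne A\subseteq C\}$ has the required properties. A pair $(Y,N)$ belongs to it iff it is the pair computed from $A=Y$. ∎

We use that $\lambda(x)=\lambda(\lfloor x\rfloor)$, and that $\lambda(m+1)\le\lambda(m)+1$ for integers $m\ge0$. Let $(Y,N)\in\Gamma(C)$, $R=C\setminus(Y\cup N)$, and $j=\lambda(|C|)$. Then $|Y|+|R|\ge\lceil|C|/2\rceil\ge2^{j-1}$, and so

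$$|Y|+\lambda(|R|)\ \ge\ 1+\lambda(|R|+|Y|-1)\ \ge\ \lambda(|C|).\tag{9}$$

The next construction is one-to-one for $k=1$. Larger values of $k$ are used in Section 6.

**Proposition 5.** *Let $1\le k\le n$ and $1\le s\le k\lambda(n/k)$ be integers. Every skeleton with $n$ atoms has a faithful translation of polynomial size and multiplicity at most $k^s$, whose load is at most $2n-s$ in the monotone case and $3n-s$ in the convex case.*

*Proof.* Split $V$ into groups $V_1,\dots,V_k$ of size at least $\lfloor n/k\rfloor$. Take $L=V$ and put $\Gamma(\emptyset)=\emptyset$. Offer $\bigcup_i\Gamma(C\cap V_i)$ until $s$ special steps have been made, and $\Gamma(C)$ afterwards.

Let $M$ be stable. By (∗) and Proposition 4, every incomplete fitting schedule can be extended. There are at most $k$ choices for each of the first $s$ special steps, and one for every other step. By Proposition 3, the translation is faithful and has multiplicity at most $k^s$.

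For the load, we show that at least $s$ atoms are false or exempt, so that their copies (7) are inactive. This is clear if $s$ special steps are made. Otherwise, each special step uses a pair from a single group. By (9), the number of atoms exempted so far in $V_i$, plus $\lambda(|C_t\cap V_i|)$, never decreases. The final reserve is empty, so $V_i$ has at least $\lambda(|V_i\cap M|)$ exempt atoms. The number of false or exempt atoms is therefore at least

$$\sum_{i=1}^k\bigl(|V_i\setminus M|+\lambda(|V_i\cap M|)\bigr)\ \ge\ \sum_{i=1}^k\lambda(|V_i|)\ \ge\ k\lambda(n/k)\ \ge\ s.\qquad∎$$

### 4.4 A Matching Lower Bound

For a linear order $\pi$ on $V$, let $P_\pi$ be the program over $K_n$ with the rules

$$a\leftarrow\bigwedge\{b\mid b<_\pi a\}.$$

It derives all of $V$ in the order $\pi$. A model with few negative tests confirms few of these dependencies, so it survives when the order is split into independent chains. There are too few ways to form such chains for the models of all orders to stay apart.

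**Proposition 6.** *Let $T$ be a faithful translation for $K_n$, in either case, with multiplicity $\mu$. Let $1\le s\le n$, and fix a full model $\omega_\pi$ of $T(P_\pi)$ for each $\pi$.*

*(a) For $\pi\ne\rho$, the theories $T(P_\pi)$ and $T(P_\rho)$ have no common full model.*

*(b) If each $\omega_\pi$ has at most $n-s$ negative tests, then for all integers $k\ge1$,*

$$\mu\ \ge\ k^s\Big/\binom{n+k-1}{k-1}.$$

*(c) If there are $s$ atoms that no $\omega_\pi$ tests negatively, then $\mu\ge s!$.*

*Proof.* (a) Choose $a,b$ with $a<_\pi b$ and $b<_\rho a$. Take the rule for $b$ from $P_\pi$ and all other rules from $P_\rho$. In this program $a$ and $b$ require each other, so $V$ is not stable. By Proposition 2(b), a common full model would contradict faithfulness.

(b) Each negative test of $\omega_\pi$, say of $a$ on $X$, has a witness $b<_\pi a$ with $b\notin X$. Choose one witness per test and join it to $a$. The resulting undirected graph on $V$ has at most $n-s$ edges, hence at least $s$ connected components. Call a coloring $\gamma:V\to\{1,\dots,k\}$ *admissible* for $\omega_\pi$ if it is constant on each component. There are at least $k^s$ admissible colorings.

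For such a coloring, let $P_{\pi,\gamma}$ have the rules

$$a\leftarrow\bigwedge\{b\mid b<_\pi a,\ \gamma(b)=\gamma(a)\}.$$

This program passes the positive tests of $\omega_\pi$, since conjuncts have only been removed. It passes the negative tests, since every chosen witness is still a conjunct. Hence $\omega_\pi\models T(P_{\pi,\gamma})$.

List each color class in the order $\pi$. The resulting $k$-tuple of possibly empty lists determines both $\gamma$ and $P_{\pi,\gamma}$. There are $n!\binom{n+k-1}{k-1}$ such tuples, and at least $n!\,k^s$ pairs $(\pi,\gamma)$ with $\gamma$ admissible. So some tuple arises from at least $k^s/\binom{n+k-1}{k-1}$ different orders. By (a), these orders supply distinct full models for one program.

(c) Consider the $s!$ orders that begin with these atoms and continue in a fixed way. Replacing the bodies of the $s$ atoms by $\top$ turns all the corresponding programs $P_\pi$ into the same program. It passes the tests of all $s!$ models $\omega_\pi$, which are distinct by (a). ∎

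**Theorem 2.** *In the monotone case, every skeleton with $n$ atoms has a one-to-one translation of polynomial size and load at most*

$$2n-\lfloor\log_2(n+1)\rfloor.$$

*For $K_n$, no one-to-one translation of any size has smaller load. For every strongly connected skeleton, a one-to-one translation has load at least $\lfloor3n/2\rfloor$.*

*Proof.* The upper bound is Proposition 5 with $k=1$ and $s=\lambda(n)$.

Let a one-to-one translation for $K_n$ have load $2n-s$, where $s\ge1$. By Proposition 2(a), $s\le n$ and each $\omega_\pi$ has at most $n-s$ negative tests. Proposition 6(b) with $k=2$ gives $2^s\le n+1$, that is, $s\le\lambda(n)$.

The last claim is clear for $n=1$. Otherwise apply (8) with $S=V$. The $n$ models $\omega_a$ have at least $\binom n2$ negative tests in total. One of them has at least $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$, besides its $n$ positive tests. ∎

The last bound is also attained.

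**Example 3.** Let the dependency graph be a directed cycle and the program monotone. A set $M\neq V$ induces an acyclic subgraph, so it is stable iff it is supported. This takes $n$ tests. The set $V$ is stable iff $f_a(V)=1$ for all $a$ and $f_a(\emptyset)=1$ for some $a$. To certify this uniquely, choose $(Y,N)\in\Gamma(V)$. Test $f_a(\emptyset)=1$ for $a\in Y$, $f_a(\emptyset)=0$ for $a\in N$, and $f_a(V)=1$ for $a\notin Y$. These are $n+|N|\le\lfloor3n/2\rfloor$ tests. ■

## 5 Extension to Convex Aggregates

A convex aggregate may hold when its head is derived and fail later, as in Example 1. We show that the resulting extra test cannot be merged with the others, even if upward closures are available.

**Proposition 7.** *Let $T$ be faithful for $K_n$ in the convex case. Every full model of $T(P_\pi)$ has at least two positive tests of every atom.*

*Proof.* Fix such a model and an atom $a$. First, some positive test of $a$ is on a set other than $V$. Otherwise we could replace $f_a$ by the conjunction of all atoms and still pass every test. Then $a$ would require itself, and $V$ would not be stable.

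Second, some test of $a$ is on $V$, and it is necessarily positive. To see this, put $A=\{b\mid b<_\pi a\}$, so $A\ne V$. Give the atoms of $A$ weight $n$ and the other atoms weight $1$. Let $f'$ be the weight constraint with lower bound $n|A|$ and upper bound one less than the total weight. Then $f'(X)=1$ iff $A\subseteq X\ne V$. So $f'$ differs from $f_a$ only on $V$, and the two have the same upward closure. Without a test on $V$, we could replace $f_a$ by $f'$ and pass every test, although $V$ would not be supported. ∎

**Theorem 3.** *In the convex case, the following optima hold for $K_n$.*

1. *For faithful translations, the least number of copies and the least load are both $2n$.*
2. *For one-to-one translations, the least number of copies is $3n-1$, and the least load is $3n-\lfloor\log_2(n+1)\rfloor$.*

*The upper bounds hold for every skeleton with $n$ atoms, in polynomial size and without upward closures.*

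*Proof.* Formulas (1)–(3) and (5) give the first upper bound. By Proposition 3, adding (5) to the translation of Theorem 1 gives a one-to-one translation with $3n-c\le3n-1$ copies. Proposition 5 with $k=1$ gives load at most $3n-\lambda(n)$.

Proposition 7 gives the lower bound $2n$, with at least two copies for each atom. If there are at most $3n-2$ copies, then two atoms have exactly two copies each, and no $\omega_\pi$ tests them negatively. The multiplicity is then at least $2$ by Proposition 6(c).

Finally, let a one-to-one translation have load $3n-s$, where $s\ge1$. By Proposition 7, $s\le n$ and each $\omega_\pi$ has at most $n-s$ negative tests. Proposition 6(b) with $k=2$ gives $s\le\lambda(n)$. ∎

## 6 Relaxations of Uniqueness

Applications may tolerate some duplicate models, or they may need only a correct total. To treat both cases of aggregates together, put $h=1$ in the monotone case and $h=2$ in the convex case. Faithfulness for $K_n$ then costs $hn$ tests.

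### 6.1 Bounded Multiplicity

For $1\le s\le n$, let $\kappa(n,s)$ be the least positive integer $k$ with $k\lambda(n/k)\ge s$. The choice $k=s$ qualifies, so $\kappa(n,s)\le s$.

**Theorem 4.** *Consider faithful translations for $K_n$, in either case, and let $1\le s\le n$.*

1. *With at most $(h+1)n-s$ copies, the least multiplicity is exactly $s!$.*
2. *With load at most $(h+1)n-s$, the least multiplicity $\mu$ satisfies*

$$\left(\frac{\kappa(n,s)}{4e}\right)^{s}\ \le\ \mu\ \le\ \kappa(n,s)^s.$$

*Proof.* By Propositions 2(a) and 7, each $\omega_\pi$ has at least $h$ positive tests of every atom.

For item 1, at least $s$ atoms therefore have exactly $h$ copies, and no $\omega_\pi$ tests them negatively. Proposition 6(c) gives the lower bound. For the upper bound, take a set $L$ of $s$ atoms, offer $(\{r\},\emptyset)$ for every $r$ in the reserve, and omit (7) for $L$. By (∗), an incomplete fitting schedule for a stable model can always be extended. Ordinary steps are forced, and the $j$th special step has at most $s-j+1$ choices. Now apply Proposition 3.

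For item 2, write $\kappa=\kappa(n,s)$. The upper bound is Proposition 5, and the lower bound is trivial if $\kappa=1$. Otherwise put $j=\kappa-1$ and $\ell=\lambda(n/j)\ge1$. By the minimality of $\kappa$, we have $j\ell<s$. Hence

$$\binom{n+j}{j}\le\bigl(e(n/j+1)\bigr)^j<\bigl(e\,2^{\ell+1}\bigr)^j\le(4e)^{j\ell}<(4e)^s.$$

Each $\omega_\pi$ has at most $n-s$ negative tests, so Proposition 6(b) with $k=\kappa$ completes the proof. ∎

For $s=\lceil\varepsilon n\rceil$ with fixed $0<\varepsilon\le1$, we have $\kappa(n,s)=\Theta(n)$, since $u\log_2(1/u+1)\to0$ as $u\to0$. The least multiplicity is then $2^{(\varepsilon+o(1))n\log_2n}$, as stated in the introduction.

### 6.2 Signed Counting

Duplicates are harmless for counting if they cancel. Negative weights have been used in this way for Skolemization [16], and inclusion–exclusion over cycles has been used to count answer sets [4]. Applied to ranks, cancellation lets (3) and (4) share one copy. Introduce a hidden atom $\sigma_a$ for each $a$, and replace both formulas by

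$$\sigma_a\rightarrow a\land(x_a>1),\qquad a\leftrightarrow f_a\bigl((\sigma_a\land\mathrm{gap}(a,b))\lor(\neg\sigma_a\land\mathrm{dep}(a,b)):b\in B_a\bigr).\tag{10}$$

The *sign* of a model is $(-1)^m$, where $m$ is the number of true atoms $\sigma_a$.

**Theorem 5.** *The following hold in either case.*

1. *For every skeleton, formulas (1), (2), and (10), together with (5) in the convex case, form a faithful translation of linear length with $hn$ copies. For each stable model, the signs of the models projecting to it sum to $1$.*
2. *Let $T$ be faithful for $K_n$. Suppose that interpretations have non-negative weights, independent of the program, such that the models projecting to each stable model have total weight $1$. Then the load of $T$ is at least $(h+1)n-\lambda(n)$.*

*Proof.* For item 1, the projection $M$ of any model is supported. Since $\mathrm{gap}(a,b)$ implies $\mathrm{dep}(a,b)$, the monotonicity in Proposition 1 shows that the ranking is weak. So $M$ is stable.

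Now fix a stable $M$ and any ranking of it. Summing the signs over the choices of the atoms $\sigma_a$ that yield models gives

$$\prod_{a\in M,\ x_a=1}f_a(\emptyset)\ \prod_{a\in M,\ x_a>1}\bigl(f_a(M_{x_a-1})-f_a(M_{x_a-2})\bigr).$$

By monotonicity on subsets of $M$, this product is $1$ if the ranking is strong and $0$ otherwise. Exactly one ranking is strong, so the total is $1$. In particular, some model projects to $M$.

For item 2, let the load be $(h+1)n-s$, where $s\ge1$. Every full model $\omega$ of $T(P_\pi)$ has at most $n-s$ negative tests. After choosing witnesses as in the proof of Proposition 6(b), it has at least $2^s$ admissible $2$-colorings $\gamma$. Summing the weight of $\omega$ over all such triples $(\pi,\omega,\gamma)$ gives at least $n!\,2^s$.

Group the triples by their pair of lists. By Proposition 6(a), the triples in one group have distinct models $\omega$. These are full models for one program, so the group contributes at most $1$. There are at most $(n+1)!$ groups, whence $2^s\le n+1$. ∎

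## 7 Conclusions

We have determined what uniqueness costs when each atom has one defining aggregate and aggregates are used as black boxes. For monotone aggregates, all but one aggregate in every SCC must be duplicated. For both monotone and convex aggregates, uniqueness raises the worst-case load by exactly $n-\lfloor\log_2(n+1)\rfloor$. The additional test in the strong ranking constraints of [9] is therefore unavoidable up to a logarithmic number of exceptions, whatever auxiliary variables are used. In contrast, the separate copy for external support and the upward closure can both be dispensed with.

These results count aggregate constraints and do not predict solver running times. The logarithmic saving in particular requires additional aggregate-free constraints. The signed translation has linear length and is the more natural candidate for experiments with weighted model counters.

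One question remains open. In the monotone case, the optimal one-to-one load of a strongly connected skeleton lies between $\lfloor3n/2\rfloor$ and $2n-\lambda(n)$, and both ends are attained. We do not know how to read its exact value from the dependency graph.
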